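# Optimal Rates for High Dimensional Superposition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a superposition model, one observes linear measurements of a sum of $k$ parameters, each structured by its own norm, and wishes to recover every summand. For general norms, the guarantee of Gu and Banerjee has sample size and error proportional to $\rho^{-2}$, where $\rho$ is the structural coherence constant. In this paper, we give an estimator which, under the same assumptions, reduces these factors to $\log(2/\rho)$ and $\rho^{-1}\sqrt{\log(2/\rho)}$. A matching lower bound determines the minimax rate jointly in $\rho$, $k$, the sample size and the largest Gaussian width. We also sharpen the bound for the original convex estimator, and show that the sharpened rate is optimal among all procedures that make subexponentially many queries to the norms. A randomized projection algorithm achieves the logarithmic dependence with only two moments of the design and the noise.

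## 1 Introduction

Many high dimensional signals are sums of simple parts, such as a low rank matrix and a sparse matrix. Gu and Banerjee [11] studied the general model

$$y=X\sum_{i=1}^k\theta_i^*+\omega, \tag{1}$$

with a sub-Gaussian design $X\in\mathbb R^{n\times p}$, noise $\omega$ of level $\sigma$, and a norm $R_i$ describing the structure of $\theta_i^*$. Given the radii $\alpha_i=R_i(\theta_i^*)$, let $\Omega_i=\{z:R_i(z)\le\alpha_i\}$ and $\Omega=\prod_i\Omega_i$. We write $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ for a tuple and $\theta=\sum_i\theta_i$ for its sum. Their estimator is

$$\min_{\boldsymbol\theta\in\Omega}\ \|y-X\theta\|^2. \tag{2}$$

Its performance is governed by the error cones. For $\boldsymbol\theta\in\Omega$, let $\mathcal C_i$ be the closed cone generated by $\Omega_i-\theta_i$. With $w$ the Gaussian width and $B$ the Euclidean unit ball, put

$$d_i=\max\{1,\lceil w^2(\mathcal C_i\cap B)\rceil\},\qquad d=\max_i d_i,\qquad s=\sum_i d_i .$$

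Let $\rho$ be the largest number in $[0,1]$ for which the *structural coherence* condition holds:

$$\text{(SC)}\qquad \Big\|\sum_i\Delta_i\Big\|\ge\rho\sum_i\|\Delta_i\|\quad\text{for all }\Delta_i\in\mathcal C_i .$$

With these quantities evaluated at $\boldsymbol\theta^*$, the main result of [11, Theorem 6] is that, with high probability,

$$n\gtrsim\frac{d+\log k}{\rho^2}\quad\Longrightarrow\quad\sum_i\|\hat\theta_i-\theta_i^*\|\lesssim\frac{\sigma}{\rho^2}\sqrt{\frac{d+\log k}{n}}. \tag{3}$$

The dependence on $\rho$ matters, since $\rho$ is necessarily small in basic examples (see Section 9).

In this paper, we find the optimal form of (3). Define two effective dimensions of a tuple,

$$D_0(\boldsymbol\theta)=\frac{d+\log(1+k\rho^2)}{\rho^2},\qquad D(\boldsymbol\theta)=s\log\Big(1+\frac{D_0(\boldsymbol\theta)}{s}\Big), \tag{4}$$

both infinite if $\rho=0$. Note that $\log2\le D\le D_0$. For a constant $\lambda$ depending only on the design, we consider the estimator

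$$\min_{\boldsymbol\theta\in\Omega}\ \|y-X\theta\|^2\Big(1+\frac{\lambda D(\boldsymbol\theta)}{n}\Big)\qquad\text{s.t.}\quad\lambda D(\boldsymbol\theta)\le n. \tag{5}$$

Like (2), it does not use the noise level, or the widths and coherence of the true tuple. We show that it satisfies

$$n\gtrsim D(\boldsymbol\theta^*)\quad\Longrightarrow\quad\sum_i\|\hat\theta_i-\theta_i^*\|\lesssim\frac{\sigma}{\rho}\sqrt{\frac{D(\boldsymbol\theta^*)}{n}}. \tag{6}$$

The bound (6) is never worse than (3). For fixed $k$, the sample size drops from $d/\rho^2$ to $d\log(2/\rho)$. No estimator improves on (6) for general norms.

The change of estimator is necessary. We prove that (2) satisfies (6) with $D_0$ in place of $D$, and that this is its exact worst case rate. Problem (5) is not convex, and we do not claim that it is tractable. In fact, any procedure that beats the $D_0$ rate for general norms must query them $e^{\Omega(d)}$ times.

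**Notation:** $\|\cdot\|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and $w(A)=\mathbb E\sup_{v\in A}\langle g,v\rangle$. For a convex set $K$ and $z\in K$, $T_K(z)$ is the closed cone generated by $K-z$. The *total error* of an estimate is $\sum_i\|\hat\theta_i-\theta_i^*\|$. Constants $c,C$ may change from line to line. They are absolute, except in upper bounds involving the design, where they may depend on the parameters $\sigma_x,\mu$ introduced below.

Section 2 gives a deterministic bound, and Section 3 develops the geometry behind it. Sections 4 and 5 derive the main theorem. Section 6 presents the algorithm, and Section 7 the lower bounds. Related work, an application and conclusions follow in Sections 8–10. Proofs are collected in the Appendix.

## 2 Error Structure and Deterministic Guarantees

In this section, we reduce the analysis of (5) to two conditions on the data. Let $\mathcal F$ be the feasible set of (5). Fix a reference tuple $\boldsymbol\theta^\circ\in\mathcal F$, typically $\boldsymbol\theta^*$, and let $\xi=y-X\theta^\circ$. As in [11], we use a restricted eigenvalue condition and a noise-design condition. We require them only for the vectors $\Delta=\theta-\theta^\circ$ with $\boldsymbol\theta\in\mathcal F$:

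$$\text{(RE)}\qquad\|X\Delta\|\ge\kappa\sqrt n\,\|\Delta\|,$$

$$\text{(ND)}\qquad\langle\xi,X\Delta\rangle\le\|X\Delta\|\Big(\gamma\|\xi\|\sqrt{D(\boldsymbol\theta)/n}+\zeta\Big).$$

The penalty in (5) cancels the part of ND that depends on the candidate.

**Theorem 1 (Deterministic bound).** *Let $\boldsymbol\theta^\circ\in\mathcal F$. Then (5) has a solution. If RE and ND hold and $\lambda\ge8\gamma^2$, every solution satisfies*

$$\sum_i\|\hat\theta_i-\theta_i^\circ\|\le\frac{1}{\kappa\rho(\boldsymbol\theta^\circ)\sqrt n}\Big(2\lambda D(\boldsymbol\theta^\circ)\frac{\|\xi\|^2}{n}+8\zeta^2\Big)^{1/2}.$$

## 3 Geometry of Structured Secants

In this section, we measure the set of directions that RE and ND have to control. We begin with one convex set. The key observation is that the rays from a fixed point to the points with small tangent cone form a set that is low dimensional at every location and every scale.

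**Lemma 1 (Secant lemma).** *Let $K\subset\mathbb R^p$ be convex, $z^\circ\in K$, $d\ge1$, and*

$$V=\{t(z-z^\circ):\ t>0,\ z\in K,\ w^2(T_K(z)\cap B)\le d\}.$$

*Every nonempty bounded $A\subset V$ satisfies $w(A)\le\sqrt d\,\operatorname{diam}(A)$. Moreover, for $\tau>0$ and any integer $j\ge1$, the set $V\cap j\tau B$ can be partitioned into at most $(2j)^{C_0d}$ cells of diameter at most $\tau$, where $C_0$ is absolute.*

An error cone need not have this property. A narrow circular cone has small width, yet it contains a full dimensional ball. Cancellation between components can magnify that ball by $1/\rho$, which is the source of the loss in (3).

For many components, we also need a sharper estimate for a sum of error cones.

**Lemma 2.** *For every $\boldsymbol\theta\in\Omega$, we have $w^2\big((\sum_i\mathcal C_i)\cap B\big)\le CD_0(\boldsymbol\theta)$.*

Together, the two lemmas identify $D$ as the relevant dimension.

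**Theorem 2 (Secant width bound).** *For $\boldsymbol\theta^\circ\in\Omega$ and $u\ge1$, let*

$$\mathcal A_u=\{0\}\cup\Big\{\frac{\theta-\theta^\circ}{\|\theta-\theta^\circ\|}:\ \boldsymbol\theta\in\Omega,\ D(\boldsymbol\theta)\le u,\ \theta\ne\theta^\circ\Big\}.$$

*Then $w(\mathcal A_u)\le C\sqrt u$.*

## 4 Restricted Eigenvalue Condition on Secants

We now verify RE and ND under the distributional assumptions of [11].

**(A)** The rows of $X$ are independent copies of a vector $Z$ with $\|Z\|_{\psi_2}\le\sigma_x$ and $\mathbb E|\langle Z,v\rangle|\ge\mu\|v\|$ for all $v$, where $\mu>0$. The noise is centered and independent of $X$, with $\|\omega\|_{\psi_2}\le\sigma$.

We recall two known results.

**Lemma 3.** *Assume (A). Let $A$ consist of $0$ and a set of unit vectors, and let $t\ge1$. For some $\kappa=\kappa(\sigma_x,\mu)>0$, each of the following holds with probability at least $1-2e^{-t}$:*

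$$\inf_{v\in A\setminus\{0\}}\|Xv\|\ge2\kappa\sqrt n-C(w(A)+\sqrt t), \tag{7}$$

$$\sup_{v\in A}\langle\omega,(X-\mathbb EX)v\rangle\le C\|\omega\|(w(A)+\sqrt t). \tag{8}$$

Inequality (7) is [18, Theorem 6.3], applied after multiplying the rows by independent signs to center them. Inequality (8) is Talagrand's comparison inequality [19, Section 8.6], applied conditionally on $\omega$. Combining them with Theorem 2 gives the following.

**Theorem 3 (RE and ND conditions).** *Assume (A). There are $\gamma$ and $\lambda_0\ge\max\{1,8\gamma^2\}$, depending only on $\sigma_x,\mu$, with the following property. If $\lambda\ge\lambda_0$ and $1\le t\le n/\lambda$, then with probability at least $1-Ce^{-t}$, RE and ND hold with*

$$\zeta=C\big(\sigma\sqrt t+\sqrt n\,\|\theta^*-\theta^\circ\|\big),\qquad\text{and}\qquad\|\xi\|\le C\sqrt n\,\big(\sigma+\|\theta^*-\theta^\circ\|\big).$$

## 5 General Error Bound

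We can now state the main result. Part (a) allows arbitrary radii and an arbitrary true signal.

**Theorem 4.** *Assume (A), and let $t\ge1$ and $\lambda\ge\lambda_0$.*

*(a) Let $\boldsymbol\theta^\circ\in\Omega$ and $n\ge\lambda(D(\boldsymbol\theta^\circ)+t)$. With probability at least $1-Ce^{-t}$, every solution of (5) satisfies*

$$\sum_i\|\hat\theta_i-\theta_i^\circ\|\le\frac{C}{\rho(\boldsymbol\theta^\circ)}\left(\sigma\sqrt{\frac{\lambda D(\boldsymbol\theta^\circ)+t}{n}}+\|\theta^*-\theta^\circ\|\right).$$

*(b) Let $\boldsymbol\theta^*\in\Omega$ and $n\ge C(D_0(\boldsymbol\theta^*)+t)$. With probability at least $1-Ce^{-t}$, every solution of (2) satisfies*

$$\sum_i\|\hat\theta_i-\theta_i^*\|\le\frac{C\sigma}{\rho(\boldsymbol\theta^*)}\sqrt{\frac{D_0(\boldsymbol\theta^*)+t}{n}}.$$

Taking $\boldsymbol\theta^\circ=\boldsymbol\theta^*$ in (a) gives (6), and exact recovery when $\sigma=0$. Other choices cover approximately structured signals and inexact radii. For example, if $\alpha_i=(1+\epsilon_i)R_i(\theta_i^*)$ with $\epsilon_i>-1$, then $\theta_i^\circ=(1+\epsilon_i)\theta_i^*$ has the cones that $\theta_i^*$ has at the exact radius. The bound (6) then acquires the additional term $C\rho^{-1}\sum_i|\epsilon_i|\|\theta_i^*\|$.

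Part (b) replaces $\log k$ in (3) by $\log(1+k\rho^2)$. This removes the logarithm whenever $\rho\le k^{-1/2}$, as is the case for nonzero cones lying in mutually orthogonal subspaces.

## 6 Randomized Projection Algorithm

In this section, we show that the logarithmic dependence on $\rho$ can be reached without evaluating $D$. The algorithm accesses the norms only through the Euclidean projection $\Pi_\Omega$, which acts separately on each component. It also needs much less than (A).

**(B)** The rows of $X$ are independent copies of $Z$, with $\mathbb E\langle Z,v\rangle^2\le\sigma_x^2\|v\|^2$ and $\mathbb E|\langle Z,v\rangle|\ge\mu\|v\|$ for all $v$. The entries of $\omega$ are independent, centered, independent of $X$, and of variance at most $\sigma^2$.

The inputs are bounds $s\ge s(\boldsymbol\theta^*)$, $0<\rho\le\rho(\boldsymbol\theta^*)$ and $r_0\ge\sum_i\|\theta_i^*\|$, a number of rounds $T$, and $t\ge1$. Set

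$$u=s\log\frac{2k}{\rho}+t+\log T,\quad L=\Big\lceil\log_2\frac{C_1\sqrt k}{\rho}\Big\rceil,\quad M=\lceil(t+\log T)e^{38sL}\rceil,\quad G=\lceil C_2u\rceil .$$

Form $G$ disjoint groups of $\lfloor n/G\rfloor$ observations. One tuple *beats* another if its residual sum of squares is strictly smaller on more than half of the groups.

**Algorithm 1.** Start from $\mathbf z=0$. For $r=r_0,r_0/2,\dots,2^{1-T}r_0$:

1. Run $M$ independent chains. Each starts at $\mathbf z^{(0)}=\mathbf z$ and, with fresh Gaussian vectors $g_l\in\mathbb R^{kp}$, follows
$$\mathbf z^{(l+1)}=\Pi_\Omega\Big(\mathbf z^{(l)}+\frac{2^{-l}r}{6\sqrt s}\,g_l\Big),\qquad l=0,\dots,L-1 .$$
2. Score each endpoint by the largest distance between its sum and the sum of an endpoint that beats it. An unbeaten endpoint has score $0$.
3. Replace $\mathbf z$ by an endpoint of smallest score.

**Theorem 5.** *Assume (B) and $\boldsymbol\theta^*\in\Omega$. For suitable constants $C_1,C_2,C$, suppose that*

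$$n\ge Cu\qquad\text{and}\qquad2^{-T}r_0\ge\frac{C\sigma}{\rho}\sqrt{\frac un}.$$

*Then the final $\mathbf z$ has total error at most $2^{-T}r_0$ with probability at least $1-2e^{-t}$.*

If $k$ is bounded or $k\le1/\rho$, then $s\log(2k/\rho)\le CD$. The largest admissible $T$ then gives (6), apart from the additive term $\log T$, which is doubly logarithmic in the ratio of initial to final accuracy. The cost is $TML$ calls to $\Pi_\Omega$, which is exponential in $s$.

## 7 Lower Bounds: Comparing Estimators

In this section, we show that both parts of Theorem 4 are sharp. The entries of $X$ are independent $N(0,1)$, and $\omega\sim N(0,\sigma^2I)$. Fix $k\ge2$, $0<\rho\le1/112$, and an integer $d$ larger than an absolute constant. Call $\boldsymbol\theta^*$ *admissible* if

$$R_i(\theta_i^*)=\alpha_i\ \text{ and }\ d_i(\boldsymbol\theta^*)\le d\ \text{ for all }i,\qquad\rho(\boldsymbol\theta^*)\ge\rho .$$

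Let $\bar D_0$ and $\bar D$ be given by (4) with these values of $d,k,\rho$ and with $s=kd$. By monotonicity, they bound $D_0$ and $D$ at every admissible tuple.

**Theorem 6 (Minimax lower bound).** *For every $n\ge1$ and $\sigma>0$, there are a dimension $p$, norms $R_i$ and radii $\alpha_i$ such that every estimator satisfies, for some admissible $\boldsymbol\theta^*$,*

$$\mathbb P\left(\sum_i\|\hat\theta_i-\theta_i^*\|\ge\frac{c\sigma}{\rho}\sqrt{e^{c\bar D/n}-1}\right)\ge\frac1{80}.$$

Thus the minimax rate for $n\ge C\bar D$ is $(\sigma/\rho)\sqrt{\bar D/n}$. For smaller $n$, the noise is amplified exponentially in $\bar D/n$, so $\bar D$ is also the sample complexity of stable recovery.

Next, consider randomized procedures that know the data, the radii and $d,\rho,\sigma$, but learn about the norms only through queries. A *query* $(i,x)$, with $x\ne0$, returns the values and subgradients of $R_i$ and its dual norm at $x$, together with the projection of $x$ onto $\Omega_i$. Computation between queries is unrestricted.

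**Theorem 7 (Query lower bound).** *Consider any procedure making at most $e^{cd}$ queries.*

*(a) For every $n\ge1$ and $\sigma>0$, there are norms, radii and an admissible tuple for which its total error is at least $(c\sigma/\rho)\sqrt{\bar D_0/n}$ with probability at least $1/80$.*

*(b) If $n\le cd/\rho^2$, then even for $\sigma=0$ there are norms, radii and an admissible tuple for which $\|\hat\theta_1-\theta_1^*\|\ge\|\theta_1^*\|/2>0$ with probability at least $1/2$.*

*Both conclusions also hold for a suitable choice of exact solution of (2).*

The gap between $D_0$ and $D$ is therefore the price of query efficiency. Both theorems concern the worst case over norms and ambient dimensions, and particular norms may allow better rates.

## 8 Related Work

General frameworks for superposition include Yang and Ravikumar [20], for decomposable norms, and McCoy and Tropp [13], for randomly rotated components. The SC condition and the RE/ND scheme used here are from [11]. To our knowledge, (3) has remained the best bound under its assumptions. Two later papers are closest to our results.

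Fan, Jeong, Joshi and Friedlander [8] treat general gauges. If the angle between each $-\mathcal C_i$ and the sum of the other cones has cosine at most $1-\beta$, they bound the statistical dimension $\delta$ of the sum by

$$\sqrt{\delta\Big(\sum_i\mathcal C_i\Big)}\le\beta^{-(k-1)/2}\sum_i\sqrt{\delta(\mathcal C_i)} .$$

For $k=2$ one has $\beta\asymp\rho^2$, so the sample size is again $d/\rho^2$.

Tanner and Vary [17] prove a restricted isometry bound for incoherent low rank plus sparse matrices in which the conditioning enters logarithmically. This is a precedent for our logarithm. Their proof covers supports and Grassmannians explicitly. An arbitrary norm comes with no such parametrization, and Lemma 1 supplies the covers from the widths of the error cones alone.

The suboptimality of convex constrained least squares is known in the Gaussian sequence model [6, 15]. For heavy tails, Fu, Xu, Zhang and Tao [9] show that RE can fail on a cone of constant width, for $n$ up to order $\sqrt{p/\log p}$, with a design satisfying (B); see also [21]. Hence (2) can fail under the assumptions of Theorem 5, even for $k=1$.

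Several devices are borrowed. Multiplicative penalties for unknown variance appear in [1]. Lemma 2 uses Royen's inequality [16] in the way Gluskin [10] used Šidák's lemma. Algorithm 1 uses Birgé's selection rule [2], median-of-means comparisons [12], and successive localization as in [14]. The use of added noise to permit reuse of data comes from adaptive data analysis [7]. The hidden spike behind Theorem 7 is a classical construction in oracle complexity [4].

## 9 Application of General Bound

Consider $m\times m$ matrices, with $R_1$ the nuclear norm and $R_2$ the entrywise $\ell_1$ norm. Suppose that $\theta_1^*$ has rank $r\ge1$ and that $\theta_2^*$ has $s_0\ge1$ nonzero entries. Here $\rho$ cannot be treated as a constant.

**Proposition 8.** *Every such pair has $\rho\le r^{-1/2}+s_0^{-1/2}$.*

When $s_0\ge r$, the sample size in (3) therefore exceeds $d$ by a factor of order at least $r$. By the width estimates of [5], $d_1+d_2\le C(rm+s_0\log(em))$. Theorem 4(a) thus applies as soon as

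$$n\ge C\big(rm+s_0\log(em)\big)\log(2/\rho).$$

For this particular pair of norms, tractable methods are available under additional incoherence assumptions [17].

## 10 Conclusions

Under structural coherence, the effective dimension of a superposition model is $D$. It is $D_0$ for the convex estimator, and query efficient procedures cannot improve on the resulting rate. The improvement comes from controlling only the secants to structured points. It remains to determine which explicitly given norms allow the rate $D$ to be attained in polynomial time.

# Appendix

## A Proof of Theorem 1

*Existence.* We have

$$\sup_{v\in\mathcal C_i\cap B}\langle g,v\rangle=\sup_{z\in\Omega_i,\ \epsilon>0}\frac{\langle g,z-\theta_i\rangle}{\epsilon+\|z-\theta_i\|}.$$

This is nonnegative and lower semicontinuous in $\theta_i$. By Fatou's lemma, the width is lower semicontinuous, and hence so is $d_i$.

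For $r\in[0,1]$, convexity shows that $\rho(\boldsymbol\theta)\ge r$ if and only if $\|\sum_i(z_i-\theta_i)\|\ge r\sum_i\|z_i-\theta_i\|$ for all $\mathbf z\in\Omega$. This is a closed condition on $\boldsymbol\theta$. Since $D$ is continuous and nondecreasing in $d_1,\dots,d_k$ and $1/\rho$, it is lower semicontinuous on $\Omega$. Thus $\mathcal F$ is compact and the minimum is attained.

*Error bound.* Write $\Delta=\hat\theta-\theta^\circ$, $\hat D=D(\hat{\boldsymbol\theta})$ and $D^\circ=D(\boldsymbol\theta^\circ)$. For $a\ge0$ and $0\le b\le1$, we have $(1+a)/(1+b)\le1+a-b/2$. Optimality therefore gives

$$\|X\Delta\|^2\le2\langle\xi,X\Delta\rangle+\frac{\lambda\|\xi\|^2}{n}\Big(D^\circ-\frac{\hat D}{2}\Big).$$

By ND,

$$2\langle\xi,X\Delta\rangle\le\tfrac12\|X\Delta\|^2+4\gamma^2\|\xi\|^2\hat D/n+4\zeta^2 .$$

As $\lambda\ge8\gamma^2$, we obtain $\|X\Delta\|^2\le2\lambda D^\circ\|\xi\|^2/n+8\zeta^2$. Now apply RE, and then SC at $\boldsymbol\theta^\circ$. ∎

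## B Geometry of Structured Secants

We use the following standard facts [3, 16].

- **Concentration.** A 1-Lipschitz function $f(g)$ has variance at most $1$, and $\mathbb P(\pm(f-\mathbb Ef)\ge t)\le e^{-t^2/2}$ for each sign.
- **Unions.** For nonempty $A_1,\dots,A_M\subset B$,
$$w\Big(\bigcup_jA_j\Big)\le\max_jw(A_j)+\sqrt{2\log M}. \tag{9}$$
- **Sudakov's inequality.** An $\epsilon$-separated set $A$ satisfies $\epsilon\sqrt{\log|A|}\le Cw(A)$.
- **Gaussian correlation.** Closed symmetric convex sets $K_i$ satisfy $\mathbb P(g\in\bigcap_iK_i)\ge\prod_i\mathbb P(g\in K_i)$.

### B.1 Proof of Lemma 1

It suffices to treat finite $A$. Write its elements as $v_j=t_j(z_j-z^\circ)$, indexed so that $t_1$ is the largest coefficient. The point $z_j'=z^\circ+v_j/t_1$ lies on the segment $[z^\circ,z_j]$, and so belongs to $K$. Hence

$$v_j-v_1=t_1(z_j'-z_1)\in T_K(z_1).$$

Thus $A-v_1\subset\operatorname{diam}(A)\,(T_K(z_1)\cap B)$. Width is translation invariant, so the first claim follows.

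Let $A\subset V$ have diameter at most $r$. By the first claim and Sudakov's inequality, a maximal $r/4$-separated subset of $A$ has at most $e^{Cd}$ points. Therefore $A$ splits into at most $e^{Cd}$ sets of diameter at most $r/2$. Applying this $\lceil\log_2(2j)\rceil$ times to $V\cap j\tau B$ proves the second claim. ∎

### B.2 Proof of Lemma 2

Assume $\rho>0$, and put

$$f(g)=\sup_{v\in(\sum_i\mathcal C_i)\cap B}\langle g,v\rangle,\qquad f_i(g)=\sup_{v\in\mathcal C_i\cap B}|\langle g,v\rangle| .$$

By SC, $f\le\rho^{-1}\max_if_i$. Choose $t^2=2\log(4(1+k\rho^2))$. Concentration gives

$$\mathbb P(f_i>\sqrt d+t)\le2e^{-t^2/2}=\frac1{2(1+k\rho^2)}.$$

The sublevel sets of $f_i$ are closed, symmetric and convex. By Gaussian correlation, and since $1-x\ge e^{-2x}$ on $[0,1/2]$,

$$\mathbb P\big(f\le(\sqrt d+t)/\rho\big)\ge e^{-k/(1+k\rho^2)}\ge e^{-1/\rho^2}.$$

As $f$ is 1-Lipschitz, its lower tail bound forces $\mathbb Ef\le(\sqrt d+t+\sqrt2)/\rho$. ∎

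### B.3 Proof of Theorem 2

We split the tuples with $D(\boldsymbol\theta)\le u$ into two classes. By (9), it is enough to treat each class separately.

*Tuples with $D_0\le s$.* Here $D\ge D_0\log2$, so $D_0\le2u$. Let $K=\sum_i\Omega_i$. The cone $T_K(\theta)$ lies in the closure of $\sum_i\mathcal C_i$, so Lemma 2 gives $w^2(T_K(\theta)\cap B)\le Cu$. Lemma 1, applied to $K$ and $\theta^\circ$, bounds the width of the corresponding unit secants by $C\sqrt u$.

*Tuples with $D_0>s$.* Here $s\le2u$. There are at most $\binom{\lfloor2u\rfloor}{k}\le4^u$ possible vectors $(d_1,\dots,d_k)$, so by (9) we may fix one. Let $V_i$ be the set of Lemma 1 for $\Omega_i$, $\theta_i^\circ$ and $d_i$.

A unit secant has the form $v=\sum_iv_i$, where $v_i=(\theta_i-\theta_i^\circ)/\|\theta-\theta^\circ\|\in V_i$. Each $-v_i$ lies in the error cone at $\theta_i$. Also, $D\le u$ implies $d/\rho^2\le D_0\le se^{u/s}$. Thus SC at $\boldsymbol\theta$ gives

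$$\sum_i\|v_i\|\le1/\rho\le\sqrt{s/d}\;e^{u/(2s)}.$$

Set $\tau_i=\sqrt{d_i/s}$ and $j_i=1+\lfloor\|v_i\|/\tau_i\rfloor$. Then

$$\sum_id_ij_i\le s+\sqrt{sd}\sum_i\|v_i\|\le2se^{u/(2s)}.$$

Jensen's inequality, with weights $d_i/s$, yields

$$\sum_id_i\log(2j_i)\le s\log4+u/2\le4u. \tag{10}$$

For each $i$ and $j$, fix a partition of $V_i\cap j\tau_iB$ into cells of diameter at most $\tau_i$, as in Lemma 1. The secant $v$ lies in a Minkowski sum of $k$ cells whose indices $(j_i)$ satisfy (10). The number of such sums is at most

$$\sum_{(j_i)\text{ satisfying }(10)}\ \prod_i(2j_i)^{C_0d_i}\le e^{4(C_0+2)u}\prod_i\sum_{j\ge1}(2j)^{-2d_i}\le e^{4(C_0+2)u}.$$

Width is additive over Minkowski sums, so by Lemma 1 each sum has width at most $\sum_i\tau_i\sqrt{d_i}=\sqrt s\le\sqrt{2u}$. Intersect these sums with $B$ and apply (9). ∎

## C Error Bound

### C.1 Proof of Theorem 3

Apply (7) to $\mathcal A_{n/\lambda}$. By Theorem 2 and $t\le n/\lambda$, the subtracted term is at most $C\sqrt{n/\lambda}$. Thus RE holds if $\lambda_0$ is large enough.

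Let $\eta=\xi-\omega=X(\theta^*-\theta^\circ)$. Since $t\le n$, standard sub-Gaussian bounds give, with probability at least $1-Ce^{-t}$,

$$\|\omega\|\le C\sigma\sqrt n,\qquad\|(\mathbb EX)^T\omega\|=\Big|\sum_j\omega_j\Big|\,\|\mathbb EZ\|\le C\sigma\sqrt{nt},\qquad\|\eta\|\le C\sqrt n\,\|\theta^*-\theta^\circ\|. \tag{11}$$

This proves the bound on $\|\xi\|$.

Next, apply (8) to $\mathcal A_u$ for every integer $u\ge1$, with $t+u$ in place of $t$. The failure probabilities sum to at most $2e^{-t}$. For $\boldsymbol\theta\in\mathcal F$, take $u=\lceil D(\boldsymbol\theta)\rceil\le3D(\boldsymbol\theta)$. Theorem 2 and (11) give

$$\langle\omega,X\Delta\rangle\le C\|\Delta\|\big(\|\omega\|\sqrt{D(\boldsymbol\theta)}+\sigma\sqrt{nt}\big).$$

Using RE, $\|\omega\|\le\|\xi\|+\|\eta\|$ and $D(\boldsymbol\theta)\le n$, we conclude that

$$\langle\xi,X\Delta\rangle\le C\|X\Delta\|\big(\|\xi\|\sqrt{D(\boldsymbol\theta)/n}+\sigma\sqrt t+\|\eta\|\big).$$

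This is ND, with $\gamma$ independent of $\lambda$. Finally, enlarge $\lambda_0$ so that $\lambda_0\ge\max\{1,8\gamma^2\}$. ∎

### C.2 Proof of Theorem 4

Part (a) follows by inserting Theorem 3 into Theorem 1 and using $\lambda D(\boldsymbol\theta^\circ)\le n$.

For (b), apply Lemma 3 to the unit vectors of $\sum_i\mathcal C_i$ at $\boldsymbol\theta^*$, and use Lemma 2 and (11). With $\Delta=\hat\theta-\theta^*$, optimality in (2) gives

$$\kappa^2n\|\Delta\|^2\le\|X\Delta\|^2\le2\langle\omega,X\Delta\rangle\le C\sigma\sqrt{n(D_0+t)}\,\|\Delta\| .$$

The claim follows from SC. ∎

## D Proof of Theorem 5

Tuples carry the Euclidean norm of $\mathbb R^{kp}$. For a function $f$ with values in $[0,1]$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$\big(\mathbb Ef(x+\tau g)\big)^2\le e^{\|x-x'\|^2/\tau^2}\,\mathbb Ef(x'+\tau g). \tag{12}$$

We show that a round starting with $\|\mathbf z-\boldsymbol\theta^*\|\le r$ ends with total error at most $r/2$, outside an event of probability $2e^{-t}/T$. The theorem then follows by induction.

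**(a) Some endpoint is accurate.** Let $\tau=r/(6\sqrt s)$ and $\mathbf h=\Pi_\Omega(\boldsymbol\theta^*+\tau g)-\boldsymbol\theta^*$. Then $\|\mathbf h\|^2\le\tau\langle g,\mathbf h\rangle$ and $h_i\in\mathcal C_i$. Writing $g=(g_1,\dots,g_k)$, we obtain

$$\mathbb E\|\mathbf h\|\le\tau\Big(\sum_i\mathbb E\big(\sup_{v\in\mathcal C_i\cap B}\langle g_i,v\rangle\big)^2\Big)^{1/2}\le\tau\sqrt{2s}\le r/4 .$$

So $\|\mathbf h\|\le r/2$ with probability at least $1/2$. By (12), a step from any point within $r$ of $\boldsymbol\theta^*$ lands within $r/2$ with probability at least $e^{-36s}/4\ge e^{-38s}$.

The same argument applies at each of the $L$ scales. By the choice of $M$, except with probability $e^{-t}/T$, some endpoint $\mathbf z^\sharp$ is within $2^{-L}r$ of $\boldsymbol\theta^*$. Its sum satisfies $\|z^\sharp-\theta^*\|\le\sqrt k\,2^{-L}r\le\epsilon$, where $\epsilon=\rho r/C_1$.

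**(b) Fixed pairs are compared correctly.** Let $b=\lfloor n/G\rfloor$, which we may assume is at least $48\sigma_x^2/\mu^2$. Consider two fixed tuples with sums $\theta^*+v$ and $\theta^*+v'$. On a group $I$, each of the inequalities

$$\|X_Iv'\|^2\ge\frac{\mu^2b}{4}\|v'\|^2,\qquad\|X_Iv\|^2\le12\sigma_x^2b\|v\|^2,\qquad|\langle\omega_I,X_I(v'-v)\rangle|\le\sqrt{12b}\,\sigma\sigma_x\|v'-v\|$$

fails with probability at most $1/12$. For the first, apply Chebyshev's inequality to $\sum_{j\in I}|(Xv')_j|$ and then Cauchy–Schwarz. The other two follow from second moments.

For a sufficiently large constant $C_3$, these inequalities give the first tuple a strictly smaller residual on $I$ whenever

$$\|v'\|>C_3\big(\|v\|+\sigma/\sqrt b\big). \tag{13}$$

Call an ordered pair *misjudged* if (13) holds but the first tuple does not beat the second. By Hoeffding's inequality, a fixed pair is misjudged with probability at most $e^{-G/8}$.

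**(c) Endpoints are compared correctly.** The endpoints depend on the data through $\mathbf z$, so (b) does not apply directly. Let $\beta(X,\omega)$ be the conditional probability that two independent chains started at $\boldsymbol\theta^*$ end in a misjudged pair. Those chains are independent of the data, so $\mathbb E\beta\le e^{-G/8}$.

Condition on the data and on the earlier rounds, and apply (12) jointly to the first steps of two actual chains. If $\|\mathbf z-\boldsymbol\theta^*\|\le r$, their endpoints are misjudged with conditional probability at most $e^{36s}\sqrt\beta$. Taking expectations and summing over pairs gives a failure probability of at most $M^2e^{36s-G/16}$. Since $\log M\le Cu$, this is at most $e^{-t}/T$ for large $C_2$.

**(d) Selection.** Let $R=(C_3+1)(\epsilon+\sigma/\sqrt b)$. If no pair is misjudged, then $\mathbf z^\sharp$ beats every endpoint whose sum is farther than $R$ from $z^\sharp$. Such endpoints have score greater than $R$, while $\mathbf z^\sharp$ has score at most $R$. The selected sum is therefore within $R+\epsilon\le2R$ of $\theta^*$.

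Take $C_1=8(C_3+1)$. The assumption on $T$ ensures $\sigma/\sqrt b\le\rho r/C_1$, so $R\le\rho r/4$. By SC, the total error is at most $r/2$. ∎

## E Lower Bounds

### E.1 Two Auxiliary Lemmas

The first lemma converts examples made of convex sets into examples made of norms.

**Lemma 4.** *Let $P_1,\dots,P_k\subset\mathbb R^{p'}$ be nonempty, compact and convex. There are $H>0$ and norms $R_i$ on $\mathbb R^{1+p'}$ such that, for all $x_i\in P_i$:*

*(i) $R_i(H,x_i)=1$;*

*(ii) the error cone at $(H,x_i)$ satisfies $w(\mathcal C_i\cap B)\le2w(T_{P_i}(x_i)\cap B)+2$;*

*(iii) if the cones $T_{P_i}(x_i)$ satisfy SC with constant $\rho'\in(0,1]$, then the cones $\mathcal C_i$ satisfy it with constant $\rho'/4$.*

*Proof.* Choose $r\ge1$ with $P_i\subset rB$ for all $i$, and let $H=2r\sqrt{p'}$. Let the unit ball of $R_i$ be the convex hull of $\pm(\{H\}\times P_i)$ and $\{0\}\times B$. This is a symmetric convex body, and (i) holds because $(H,x_i)$ maximizes the first coordinate on it.

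Inspecting the generators of $\mathcal C_i$ shows that each of its elements has the form

$$\Delta_i=(-t_i,\,v_i+b_i),\qquad t_i\ge0,\quad v_i\in T_{P_i}(x_i),\quad\|b_i\|\le t_i/\sqrt{p'} .$$

If $\|\Delta_i\|\le1$, then $t_i\le1$, $\|b_i\|\le1/\sqrt{p'}$ and $\|v_i\|\le2$. This proves (ii).

For (iii), let $\nu=\|\sum_i\Delta_i\|$. Then $\sum_i\|b_i\|\le\sum_it_i\le\nu$ and $\|\sum_iv_i\|\le2\nu$. Hence $\sum_i\|\Delta_i\|\le2\nu+2\nu/\rho'\le4\nu/\rho'$. ∎

The second lemma is a form of Fano's inequality that needs only an average separation.

**Lemma 5.** *Let $N\ge2$, and let $e_{b,j}$, for $b\le m$ and $j\le N$, be distinct coordinate vectors. Suppose that tuples $\boldsymbol\theta^J$, indexed by $J\in\{1,\dots,N\}^m$, satisfy*

$$\theta^J=\bar\theta+a\sum_be_{b,J_b},\qquad\sum_i\|\theta_i^J-\theta_i^{J'}\|\ge a\sum_b\delta(J_b,J_b').$$

*Suppose also that $0\le\delta\le2\Lambda$, and that the average of $\delta(j,l)$ over $j\ne l$ is at least $\Lambda$. If $ma^2=\sigma^2(N^{m/(2n)}-1)$, then every estimator has, for some $J$, total error at least $am\Lambda/40$ with probability at least $1/80$.*

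*Proof.* Subtract $X\bar\theta$ from $y$. Let $J$ be uniform, and let $J'$ be a conditionally independent draw from its posterior given $(X,y)$. Each $y_j$ has variance $\sigma^2+ma^2$, so the mutual information satisfies

$$I(J;J')\le I(J;y\mid X)\le\frac n2\log\Big(1+\frac{ma^2}{\sigma^2}\Big)=\frac m4\log N .$$

Let $\pi=m^{-1}\sum_b\mathbb P(J_b\ne J_b')$, and let $h$ be the binary entropy. Fano's inequality in each coordinate and concavity give $h(\pi)+\pi\log N\ge\frac34\log N$. Since $h(1/10)<\frac12\log2$, it follows that $\pi\ge1/10$.

Permuting the labels in block $b$, together with the corresponding columns of $X$, preserves the experiment. Hence, given $J_b\ne J_b'$, the pair $(J_b,J_b')$ is uniform over distinct pairs. The variable $W=\sum_b\delta(J_b,J_b')$ therefore satisfies $\mathbb EW\ge m\Lambda/10$ and $W\le2m\Lambda$. Thus $\mathbb P(W\ge m\Lambda/20)\ge1/40$.

On this event, any estimate has total error at least $am\Lambda/40$ with respect to $\boldsymbol\theta^J$ or with respect to $\boldsymbol\theta^{J'}$. These two errors have the same distribution, which proves the claim. ∎

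### E.2 Proof of Theorem 6

Since $\log(1+x+x')\le\log(1+x)+x'$ for $x,x'\ge0$, we have $\bar D\le D_1+D_2$, where

$$D_1=kd\log\Big(1+\frac1{k\rho^2}\Big),\qquad D_2=\frac{\log(1+k\rho^2)}{\rho^2}.$$

We give one construction for each term. Each places $m$ copies of a block in disjoint sets of coordinates, and assigns $P_i=\{0\}$ to unused components. We then apply Lemma 4 and scale by $a$, so that all radii equal $a$.

**The term $D_1$.** Set

$$m=\min\{\lfloor k/2\rfloor,\lfloor(112\rho)^{-2}\rfloor\},\qquad\epsilon=28\rho\sqrt m\le\tfrac14,\qquad q=\lfloor c_1d\rfloor\ge2,$$

where $c_1$ is a small absolute constant. Let $\{x_1,\dots,x_N\}$ be a maximal symmetric $\sqrt\epsilon$-separated subset of the unit sphere of $\mathbb R^q$. It is a $\sqrt\epsilon$-net of the sphere. Projecting onto the unit ball of $\mathbb R^{q-1}$ and comparing volumes gives $N\ge\epsilon^{-(q-1)/2}$.

A block consists of two sets in $\mathbb R^q\times\mathbb R^N$:

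$$P_1=\operatorname{conv}\{(x_j/\epsilon,e_j):j\le N\},\qquad P_2=\epsilon^{-1}B\times\{0\}.$$

For label $j$, the two components are $(x_j/\epsilon,e_j)$ and $(-x_j/\epsilon,0)$, with sum $(0,e_j)$.

*Widths.* The tangent cone of $P_2$ lies in a $q$-dimensional subspace. An element of the tangent cone of $P_1$ has the form

$$v_1=\sum_{l\ne j}\beta_l\big((x_l-x_j)/\epsilon,\ e_l-e_j\big),\qquad\beta_l\ge0 .$$

Let $t_l=\|x_l-x_j\|/\sqrt\epsilon\ge1$. Taking the inner product with $-(x_j,e_j)$ gives $\sum_l\beta_l(1+t_l^2/2)\le\sqrt2\|v_1\|$. Hence, for a standard Gaussian vector $(g,g')$,

$$\langle(g,g'),v_1\rangle\le\|v_1\|\Big(\|g\|+\sqrt2|g_j'|+2\sqrt2\max_{l\ne j}|g_l'|/t_l^2\Big).$$

By volume, at most $(1+2^{r+2})^q$ indices have $2^r\le t_l<2^{r+1}$. The expected maximum is therefore at most $C\sum_{r\ge0}4^{-r}\sqrt{q(r+1)}\le C\sqrt q$. For small $c_1$, Lemma 4 gives $d_i\le d$.

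*Coherence.* Let $v_2$ lie in the tangent cone of $P_2$. The $e_j$ coordinate shows that $\|v_1+v_2\|\ge\sum_l\beta_l$. Also $\|v_1\|\le3\epsilon^{-1}\sum_l\beta_l$ and $\|v_2\|\le\|v_1\|+\|v_1+v_2\|$. Thus

$$\|v_1\|+\|v_2\|\le7\epsilon^{-1}\|v_1+v_2\| .$$

By Cauchy–Schwarz, the $m$ orthogonal blocks satisfy SC with constant $\epsilon/(7\sqrt m)=4\rho$. After Lemma 4, all the tuples are admissible.

*Separation.* Take $\delta(j,l)=\|x_j-x_l\|/\epsilon$. By symmetry of the point set, the average of $\|x_j-x_l\|^2$ over distinct pairs is at least $2$. Since distances are at most $2$, their average is at least $1$. So Lemma 5 applies with $\Lambda=1/\epsilon$, and $\Lambda\sqrt m=1/(28\rho)$.

*Size.* We have $m\log N\ge cmd\log(1/\epsilon)$. If $m=\lfloor k/2\rfloor$, then $\epsilon^{-2}\ge\max\{16,c/(k\rho^2)\}$. Otherwise $m\ge c\rho^{-2}\ge ck\log(1+1/(k\rho^2))$. In both cases, $m\log N\ge cD_1$.

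**The term $D_2$.** If $k\rho^2\le1$, then $D_2\le k\le2D_1$, and the first construction suffices. Otherwise, set

$$m=\lfloor(28\rho)^{-2}\rfloor,\qquad N=\lfloor k/m\rfloor\ge1+k\rho^2 .$$

A block consists of the $N$ segments $P_l=[0,(1,e_l)]\subset\mathbb R\times\mathbb R^N$. For label $j$, component $j$ equals $(1,e_j)$ and the others are zero.

The tangent cones are rays, so their widths are at most $1$. Their elements are $v_j=-\beta_j(1,e_j)$ and $v_l=\beta_l(1,e_l)$ for $l\ne j$, with nonnegative coefficients. The sum $v$ satisfies $\beta_j\le\|v\|$ and $\sum_{l\ne j}\beta_l\le2\|v\|$, so $\sum_l\|v_l\|\le7\|v\|$. The $m$ blocks thus satisfy SC with constant $1/(7\sqrt m)\ge4\rho$, and Lemma 4 again gives admissible tuples. Lemma 5 applies with $\delta(j,l)=\mathbf 1_{j\ne l}$ and $\Lambda=1$. Here $\Lambda\sqrt m\ge c/\rho$ and $m\log N\ge cD_2$.

**Conclusion.** One of the two constructions has $m\log N\ge c\bar D$. For that construction, the threshold in Lemma 5 is

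$$\frac{am\Lambda}{40}=\frac{\sigma\Lambda\sqrt m}{40}\sqrt{N^{m/(2n)}-1}\ge\frac{c\sigma}{\rho}\sqrt{e^{c\bar D/n}-1}. \qquad ∎$$

### E.3 Proof of Theorem 7

We have $\bar D_0=d/\rho^2+D_2$. Since $D_2\le k\le kd$, we also have $\bar D\ge D_2\log2$. If $D_2\ge d/\rho^2$, part (a) therefore follows from Theorem 6. It remains to prove (b) and the lower bound $c\sigma\sqrt d/(\rho^2\sqrt n)$.

**The instance.** Let $p=\lfloor d/(16\rho^2)\rfloor$ and $\ell=1/\rho-3$. Let $(z,h)$ be a uniformly random orthonormal pair in $\mathbb R^p$, and set

$$v_1=2z+\ell h,\qquad v_2=2z-\ell h .$$

For $i=1,2$, let $R_i$ have unit ball $\operatorname{conv}(B\cup\{\pm v_i\})$, and let $\theta_i^*=av_i$ and $\alpha_i=a$. Here $a=\sigma\sqrt{p/n}/64$ if $\sigma>0$, and $a=1$ otherwise. The remaining components have the Euclidean norm and radius zero. Then $y=4aXz+\omega$.

For $i=1,2$, the cone $\mathcal C_i$ consists of the vectors $\Delta_i=t_i(b_i-v_i)$ with $t_i\ge0$ and $b_i\in B$. They satisfy

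$$\frac{t_i}{2\rho}\le\|\Delta_i\|\le\frac{t_i}{\rho},\qquad\langle-z,\Delta_i\rangle\ge t_i .$$

So SC holds with constant $\rho$, and $w(\mathcal C_i\cap B)\le2\rho(\sqrt p+\|v_i\|)\le\sqrt d/2+2\le\sqrt d$. The tuple is admissible.

**Blind vectors.** Call $x$ *blind* if $x=0$, or if $|\langle x,v_i\rangle|<\|x\|$ for $i=1,2$. For blind $x\ne0$, the point $x/\|x\|$ is the unique maximizer of $\langle x,\cdot\rangle$ on each unit ball. The condition is open, so $R_i$ and its dual agree with the Euclidean norm near $x$. The projection of $x$ onto $\Omega_i$ also agrees with its projection onto $aB$. A blind query thus receives exactly the answer it would receive for the Euclidean norm.

Suppose that $\sigma>0$ or $n\le p/256$. We claim that every unit vector $x$ computed from $(X,y)$ and an independent random seed satisfies

$$\mathbb P(x\text{ is not blind})\le Ce^{-c_2d}. \tag{14}$$

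It suffices to have $|\langle x,h\rangle|<1/(2\ell)$ and $|\langle x,z\rangle|<1/4$. We use the bound $\mathbb P(|\langle x,U\rangle|\ge\epsilon)\le2e^{-q\epsilon^2/2}$, valid for $U$ uniform on the unit sphere of a $q$-dimensional subspace.

Given $(z,X,y)$, the vector $h$ is uniform on the unit sphere of $z^\perp$. The first requirement therefore fails with probability at most $2e^{-(p-1)/(8\ell^2)}\le2e^{-cd}$. For the second, we distinguish two cases.

*Case $n\le p/256$.* Let $P$ be the projection onto the row space of $X$. Then $\mathbb E\|Pz\|\le1/16$. By concentration on the sphere, $\|Pz\|<1/8$ except with probability $2e^{-cp}$. Given $(X,\omega,Pz)$, the data are fixed, and $z-Pz$ is uniform on a sphere of radius at most $1$ in $\ker X$. This space has dimension at least $p/2$. Hence $|\langle x,z-Pz\rangle|<1/8$ except with probability $2e^{-cp}$.

*Case $n>p/256$ and $\sigma>0$.* Compare with the law under which $y=\omega$. Under that law, $z$ is independent of $x$, and $|\langle x,z\rangle|\ge1/4$ has probability at most $2e^{-p/32}$. Given $(X,z)$ with $\|Xz\|^2\le4n$, the likelihood ratio has second moment

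$$\exp(16a^2\|Xz\|^2/\sigma^2)\le e^{p/64}.$$

Also, $\mathbb P(\|Xz\|^2>4n)\le e^{-n/2}$. By Cauchy–Schwarz, the probability under the true law is at most $e^{-n/2}+\sqrt2\,e^{-p/128}$.

Since $p\ge d$, this proves (14).

**Procedures with few queries.** Run the procedure with Euclidean answers to all queries. Its queries and its output $\hat\theta_1$ are then functions of the data and the seed. If it makes at most $e^{c_2d/2}$ queries and $d$ is large, (14) shows that all these vectors are blind with probability at least $1/2$.

On this event, the run coincides with the run on the true norms, and

$$\|\hat\theta_1-av_1\|\ge\operatorname{dist}(av_1,\mathbb R\hat\theta_1)\ge a\sqrt{\|v_1\|^2-1}\ge a\ell .$$

Now $a\ell\ge\|\theta_1^*\|/2$ and $a\ell\ge c\sigma\sqrt d/(\rho^2\sqrt n)$. Averaging over $(z,h)$ yields a fixed instance with the required properties.

**The estimator (2).** Let $\tilde\theta$ be the minimum norm minimizer of $\|y-X\theta\|$ over $2aB$, and let $x=X^T(y-X\tilde\theta)$. By (14), both vectors are blind with probability at least $1/2$. On this event, either $x=0$, or $\tilde\theta/2=ax/\|x\|$ maximizes $\langle x,\cdot\rangle$ on both $\Omega_1$ and $\Omega_2$. In either case, $(\tilde\theta/2,\tilde\theta/2,0,\dots,0)$ satisfies the first order conditions of the convex problem (2), and so solves it. Its first component is blind, so its error is at least $a\ell$. Averaging over $(z,h)$ completes the proof. ∎
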